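# How Well Can Lipschitz Transforms Compress Closed Manifolds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhadane, Wagner and Ballé found that a neural compressor with one latent fails on the circle because its analysis transform is not steep enough. We ask how much distortion this obstruction forces in higher dimensions. The source has a density bounded above and below on a smooth closed $d$-manifold. The analysis transform is $L$-Lipschitz and has exactly $d$ outputs, which are rounded to integers. The rate and the decoder are unrestricted. For every closed surface, we show that the least mean squared error is $L^{-8/7}$ up to logarithmic factors. For every $d\ge2$ it is at least $L^{-2+\frac67(2/3)^{d-2}-o(1)}$. For orientable manifolds with $d\ge3$ it is at most $L^{-2+2(2/3)^{d-2}+o(1)}$.

## I. Introduction

A learned compressor applies a continuous analysis transform, rounds the result, and decodes with a synthesis transform [1]. Bhadane, Wagner and Ballé [2] showed experimentally that, with one latent, this architecture misses the entropy-distortion function of the circle. The transform should compute an angle, which requires a jump, and the trained network produces only a steep segment.

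We determine how far this phenomenon extends, keeping the number of latents equal to the dimension $d$ of the source. For a solid cube, an $L$-Lipschitz transform achieves distortion of order $L^{-2}$. For the sphere $S^d$, the direct analogue of the transform in [2] flattens everything except a small steep cap, and achieves $L^{-2d/(d+2)}$. This is optimal for the circle, but it is already suboptimal for the two-sphere.

For smooth closed manifolds with densities bounded above and below, we prove three results.

* For $d\ge2$, the distortion is at least $L^{-\alpha_d}$ up to logarithmic factors, where
$$\alpha_d=2-\tfrac67\left(\tfrac23\right)^{d-2}.$$
This holds for every network, rate and decoder.
* The exponent $\alpha_2=8/7$ is attained on every closed surface, within a constant number of bits of the entropy-distortion function.
* For orientable manifolds with $d\ge3$, every exponent below $2-2(2/3)^{d-2}$ is attained.

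Topology therefore always costs a power of $L$. On orientable manifolds that power decays like $(2/3)^d$, and we locate it within a factor of $7/3$.

## II. Preliminaries

Let $M\subset\mathbb R^n$ be a smooth, compact, connected $d$-manifold without boundary. The source $X$ has a density on $M$ lying between two positive constants.

**Definition 1.** An *$L$-Lipschitz code* consists of an $L$-Lipschitz map $g:M\to\mathbb R^d$ and an arbitrary map $f:\mathbb Z^d\to\mathbb R^n$. Its *distortion* is
$$D=\mathbb E\,|X-f(\lfloor g(X)\rceil)|^2 ,$$
where $\lfloor\cdot\rceil$ denotes coordinatewise rounding. Its *rate* is the sum of the entropies of the rounded coordinates. The *distortion floor* $D^*(L)$ is the infimum of $D$ over these codes.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the source, but not on $L$ or the code. We take $L$ large, and write $\Lambda$ for a factor $(\log L)^{O(1)}$ that may change between lines. In constructions it suffices to make $g$ $O(L)$-Lipschitz.

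Let $E(D)$ be the least entropy of any quantizer with distortion at most $D$. A quantization cell of probability $q$ has conditional distortion $\gtrsim q^{2/d}$, so Jensen's inequality gives
$$E(D)\ge \tfrac d2\log(1/D)-O(1).\tag{1}$$

Under *dithering* [3], the decoder instead sees $g(X)+U$, with $U$ uniform on the centered unit cube. Jointly with $X$, this has the law of $\lfloor g(X)-U\rceil+U$. By conditioning on $U$, lower bounds on $D^*(L)$ also apply under dithering.

## III. The Circle

**Proposition 2.** *If $d=1$, then $D^*(L)\asymp L^{-2/3}$.*

*Proof.* Let $g$ climb slowly through $K$ levels and return at slope $L$. The distortion is $O(K^{-2}+K/L)$, and we take $K\asymp L^{1/3}$.

Conversely, let $K$ count the integers $z$ for which $\Pr(g(X)<z)$ and $\Pr(g(X)>z)$ are both at least $1/4$. Half of the probability lies in $K+2$ cells, so $D\gtrsim(K+2)^{-2}$. For each counted $z$, the set $g^{-1}(z)$ cannot lie in a short arc, so it contains a point at distance $\gtrsim1$ from $f(z)$. An arc of length $\asymp1/L$ around that point rounds to $z$. Hence $D\gtrsim K/L$ as well. ∎

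On $S^d$, the same construction maps the complement of a cap of radius $K/L$ onto a ball of radius $K$. Its distortion is $O(K^{-2}+(K/L)^d)$, which gives the exponent $2d/(d+2)$ quoted above.

## IV. The Converse

**Theorem 3.** *If $d\ge2$, then $D^*(L)\gtrsim L^{-\alpha_d}/\Lambda$.*

We show that a code with smaller distortion would make $M$ the boundary of a very small $(d+1)$-chain.

### A. Filling Cycles

Chains are finite sums, mod 2, of unit cells of the lattice $\mathbb Z^n$. For $k\ge1$, the *content* $|T|$ of a $k$-chain is the minimum of $\sum t_i^k$ over families of lattice cubes, with sides $t_i\ge1$, such that each cell of $T$ lies in one of them. Content is subadditive. The next lemma is a lattice form of a known isoperimetric inequality [4], proved by the method of [5].

**Lemma 4.** *There is $\epsilon>0$ such that, for $k\ge1$:*

*(a) Every $k$-cycle $T$ bounds a chain of content $O(|T|^{(k+1)/k})$.*

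*(b) If $T$ is a $k$-chain, $s$ is a positive integer and $|T|\le\epsilon s^k$, then $\partial T$ bounds a chain lying within distance $O(s)$ of $\partial T$.*

*Proof.* Suppose $|T|\le\epsilon s^k$. In each coordinate, independently, let $\pi$ round down to a uniformly shifted copy of $s\mathbb Z$. It extends to a chain map by $\pi[x,x+1]=[\pi x,\pi(x+1)]$. Let $\psi$ send a vertex $x$ to $[\pi x,x]$ and send edges to zero. Then
$$\Pi=\pi\otimes\cdots\otimes\pi,\qquad \Psi=\sum_i\pi^{\otimes(i-1)}\otimes\psi\otimes\mathrm{id}$$
satisfy $\partial\Psi+\Psi\partial=\mathrm{id}+\Pi$.

Take a cube of side $t\le s$ from an optimal cover of $T$. The number $m$ of coordinates in which $\pi$ is nonconstant on it is binomial with parameters $(n,t/s)$. If $m<k$, then $\Pi$ annihilates its $k$-cells. Thus $\Pr(\Pi T\ne0)\lesssim\epsilon$.

The images of its cells under $\Psi$ lie in $n$ boxes. Each has at most $m+1$ sides of length at most $2s$, and its other sides have length at most $t$. These boxes are covered by $O((s/t)^{m+1})$ cubes of side $t$. Since $\mathbb E(s/t)^m\le2^n$, we get $\mathbb E|\Psi T|\lesssim s|T|$.

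For small $\epsilon$, some shift therefore has $\Pi T=0$ and $|\Psi T|\lesssim s|T|$. Then $\partial T=\partial\Psi\partial T$, which proves (b). If $T$ is a cycle, then $T=\partial\Psi T$, and the least admissible $s$ gives (a). ∎

### B. From a Code to Chains

Fix a code with distortion $D$. Scale the source and $f$ by $\ell=AL$, where $A=4\sqrt n+4$, and put $N=\ell M$. Now $g$ is $1/A$-Lipschitz, and we extend it to $\mathbb R^n$ with the same constant. In the union of the unit cubes meeting $N$, choose a cubical $d$-cycle $Z$ homologous to $N$.

Let $N_z$ be the part of $N$ encoded as $z$, and define
$$\mu(z)=1+\int_{N_z}|x-f(z)|^2\,dx$$
if $N_z\neq\emptyset$, with $\mu(z)=0$ otherwise. Then
$$\textstyle\sum_z\mu(z)\lesssim\ell^d+\ell^{d+2}D.\tag{2}$$

A *box* is a product $\sigma=I_1\times\cdots\times I_d$ of integer points and intervals in latent space. Write $R(\sigma)$ for its longest side. The weight $\mu$ of a unit cell is the sum of its vertex weights. The weight of a $k$-box is the sum of the weights of its unit $k$-cells.

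We next define a chain-level preimage under $g$. Let $\chi_{i,a}$ be the operator that retains the cells whose smallest vertex $v$ has $g_i(v)<a$. Set
$$A_i(\{a\})=\partial\chi_{i,a}+\chi_{i,a}\partial,\qquad A_i([a,b])=\chi_{i,a}+\chi_{i,b},$$
$$G(\sigma)=A_1(I_1)\cdots A_d(I_d)Z .$$
The chain $G(\sigma)$ has the dimension of $\sigma$ and is additive under subdivision. The operator $\partial A_i(I)+A_i(I)\partial$ is zero for a point, and equals $A_i(\{a\})+A_i(\{b\})$ for $I=[a,b]$. Hence $\partial G(\sigma)=G(\partial\sigma)$.

Each cell of $G(\sigma)$ is a face of a cell of $Z$ on which every $g_i$ takes a value in $I_i$. By the choice of $A$, it lies within $O(1)$ of a unit ball of $N$ that is encoded entirely by lattice points of $\sigma$. These balls have volume $\gtrsim1$ and bounded overlap.

In particular, $G(\sigma)=0$ if $\mu(\sigma)=0$. If $\sigma$ is a unit $k$-cell and $s$ exceeds a constant, then only $O(\mu(\sigma)/s^2)$ cells of $G(\sigma)$ are farther than $s$ from all the reconstructions of its vertices. For $k\ge1$, taking $s\asymp\mu(\sigma)^{1/(k+2)}$ gives $|G(\sigma)|\lesssim\mu(\sigma)^{k/(k+2)}$. Hölder's inequality extends this to any $k$-box:
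$$|G(\sigma)|^{1/k}\lesssim\big(R(\sigma)^2\mu(\sigma)\big)^{1/(k+2)}.\tag{3}$$
For a vertex $z$, the same count puts $G(z)$ within $O(\mu(z)^{1/2})$ of $f(z)$. Also $G(z)$ has an even number of points, since it is the boundary of $G$ of a long segment starting at $z$.

Inductively in $k$, let $F(\sigma)$ be a $(k+1)$-chain of least content such that
$$\partial F(\sigma)=G(\sigma)+\sum_{\tau\text{ facet of }\sigma}F(\tau).$$
The right side is a cycle, because each face of codimension two lies in two facets. Put $\varphi(\sigma)=|F(\sigma)|^{1/(k+1)}$. We have $\varphi(z)\lesssim\mu(z)^{1/2}$. For $k\ge1$, Lemma 4(a) and (3) give
$$\varphi(\sigma)\lesssim\big(R(\sigma)^2\mu(\sigma)\big)^{1/(k+2)}+\max_{\tau\text{ facet}}\varphi(\tau).\tag{4}$$

If an integer hyperplane cuts $\sigma$ into $\sigma_1$ and $\sigma_2$, then
$$\varphi(\sigma)^{k+1}\le\varphi(\sigma_1)^{k+1}+\varphi(\sigma_2)^{k+1}+O(m^{k+1}),\tag{5}$$
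where $m$ is the maximum of $\varphi$ over the proper faces of the three boxes.

To see this, let $\Delta(\tau)=F(\tau)+F(\tau_1)+F(\tau_2)$ for each proper face $\tau$ that is cut into $\tau_1,\tau_2$. Then $\partial\Delta(\tau)=\sum\Delta(\tau')$, summed over the cut facets $\tau'$ of $\tau$. Lemma 4(a) inductively provides chains with
$$\partial\Gamma(\tau)=\Delta(\tau)+\sum\Gamma(\tau'),\qquad|\Gamma(\tau)|\lesssim m^{\dim\tau+2}.$$
Now $F(\sigma_1)+F(\sigma_2)+\sum\Gamma(\tau)$, summed over the cut facets of $\sigma$, has the same boundary as $F(\sigma)$. This proves (5).

### C. The Exponent

Put $\alpha_1=2/3$, and note that $\frac32\alpha_k=1+\alpha_{k-1}$ for $k\ge3$. For a $k$-box define
$$\rho(\sigma)=\begin{cases}\mu(\sigma)^{1/2}&k=0,\\ R(\sigma)^{1/12}\mu(\sigma)^{5/12}&k=1,\\ \mu(\sigma)^{1/(k+2-\alpha_k)}&k\ge2.\end{cases}$$
Let $\rho^*(\sigma)$ be the maximum of $\rho$ over $\sigma$ and its faces. It is either zero or at least one.

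**Lemma 5.** *Every box with sides $O(\ell)$ satisfies $\varphi(\sigma)\lesssim\Lambda\rho^*(\sigma)$.*

*Proof.* We induct on $k$; vertices were treated above. Call a $k$-box *terminal* if $\rho^*=0$ or $R\le3(\rho^*)^{\alpha_k/2}$. Terminal boxes have $R^2\mu\lesssim(\rho^*)^{k+2}$. For $k=1$ this follows from $R^2\mu=R^{9/5}\rho^{12/5}$, and for $k\geq2$ it is immediate. They therefore satisfy the lemma by (4).

Cut a nonterminal box in the middle third of a longest side. By Markov's inequality, we can choose the position so that every cut face $\tau$, including the box itself, has a cross-section $\tau'$ with $\mu(\tau')\lesssim\mu(\tau)/R$. Write $i=\dim\tau$ and $\rho=\rho(\tau)$. Since $R\ge\rho^{\alpha_i/2}$,
$$\begin{aligned}
i=1:&\quad \rho(\tau')^2\lesssim\rho^{12/5}R^{-6/5}\le\rho^2,\\
i=2:&\quad \rho(\tau')^{12}\lesssim\rho^{100/7}R^{-4}\le\rho^{12},\\
i\ge3:&\quad \mu(\tau')\lesssim\rho^{\,i+2-3\alpha_i/2}=\rho^{\,i+1-\alpha_{i-1}}.
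\end{aligned}$$
In all cases $\rho(\tau')\lesssim\rho(\tau)$.

Continue cutting until all pieces are terminal. This produces a tree of boxes of depth $O(\log\ell)$. Let $S_i$ be the sum of $\rho(\tau)^{k+1}$ over the $i$-faces of all boxes in the tree.

The quantity $\rho^{k+1}$ is superadditive when an $i$-box with $i\le k$ is subdivided. For $i=1$ this is Hölder's inequality, and for $i\ge2$ it holds because $k+1\ge i+2-\alpha_i$. Every $i$-face in the tree descends from a face of $\sigma$ or from a cross-section of an $(i+1)$-face. Summing depth by depth gives
$$S_i\lesssim\log\ell\,\big(\rho^*(\sigma)^{k+1}+S_{i+1}\big),\qquad S_{k+1}=0.$$
By (5) and the induction hypothesis, $\varphi(\sigma)^{k+1}\lesssim\Lambda\sum_iS_i\lesssim\Lambda\rho^*(\sigma)^{k+1}$. ∎

*Proof of Theorem 3.* Take a $d$-box $\sigma$ with sides $O(\ell)$ that contains $g(N)$ well inside it. On its proper faces $\mu$, $G$ and $F$ vanish, so $\partial F(\sigma)=G(\sigma)=Z$.

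A neighborhood of $N$ of radius $\asymp\ell$ retracts onto $N$, so $Z$ does not bound there. Lemma 4(b) now gives $\varphi(\sigma)\gtrsim\ell$. By Lemma 5 and (2),
$$\ell^{\,d+2-\alpha_d}\lesssim\Lambda(\ell^d+\ell^{d+2}D).$$
The term $\ell^d$ is negligible because $\alpha_d<2$. ∎

## V. Surfaces

**Theorem 6.** *Let $d=2$, with $M$ orientable or not. There are $L$-Lipschitz codes with distortion $D\lesssim L^{-8/7}$ and rate at most $E(D)+O(1)$. Hence*
$$L^{-8/7}/\Lambda\lesssim D^*(L)\lesssim L^{-8/7}.$$

In the single-cap construction, steep points are confused with distant points. We arrange the latent space as a tree, so that most steep points are confused only with nearby ones. This requires paths to cross without sharing a codeword. Rounding permits that, because diagonal paths on opposite colors of a checkerboard meet only at corners of cells.

*Proof.* We may take $L=\lambda^7$ with $\lambda=2^m$ large. Put $w=\lambda^2$.

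**Blocks.** The surface is bi-Lipschitz to a finite complex of unit squares. These are the blocks of level 0. From each block of level $k\le m$, remove a *frame* of depth $3\cdot4^kw/L$ along its boundary. If $k<m$, cut the remaining square into four blocks of level $k+1$. If $k=m$, call it a *core*. Frame depths are $O(\lambda^{-3})$, so blocks of level $k$ have side $\asymp2^{-k}$.

In a frame, let $p\in[0,1]$ measure position around the concentric squares, starting at a corner, and let $t$ be $L$ times the depth.

A *junction* consists of the outermost $w$ units of $t$ in four sibling frames and the innermost $w$ units in their parent's frame. The outer parts of the level-0 frames form one more junction, the root. Each junction surrounds a graph with $O(1)$ edges. It is a union of strips, one per edge, with coordinates $(\xi,t)\in[0,1]\times[-w,w]$. The rest of each frame is a *tube*.

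**Junctions.** Consider a junction whose children have level $k$. Assign it a latent square of side $O(w)$ and center $z$. Each participating frame gets a *port*, a horizontal segment of length $w$ parametrized from left to right by $p$. Put the parent's port on the bottom side and the children's ports on the top, with all their horizontal ranges at least $w$ apart. Give each edge of the graph a horizontal band of height $w$, at distance at least $w$ from the other bands and from the top and bottom.

A point $\xi$ of an edge marks a point in each of two ports. Join these by a path $\gamma(\xi,t)$ that runs vertically to height $w\xi$ within the edge's band, then horizontally, then vertically again. Each stretch takes a third of the time.

For $0\le i\le w$, choose an $O(1)$-Lipschitz path $\gamma_i(t)$ within $O(1)$ of $\gamma(i/w,t)$, as follows. On vertical stretches it moves diagonally between lattice points of even coordinate sum. On the horizontal stretch it moves diagonally between points of odd sum. It switches parity within $O(1)$ time of the turns. Away from the turns, it rounds to the prescribed parity for almost every $t$.

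Let $\tilde\gamma(\xi,t)=\gamma_i(t)$ for $\xi\in[i/w,(i+1)/w]$, except on a final gap of length $2^k/L$, where we interpolate linearly to $\gamma_{i+1}$. Define
$$g=z+\chi(\xi)(\tilde\gamma-z),$$
where $\chi$ equals 1 except on end intervals of length $2^kw/L$, across which it falls linearly to 0. The strips agree where they meet, and $g$ is $O(L)$-Lipschitz. Call the positions in gaps and end intervals *exceptional*. They have total source length $O(w/L)$ per frame.

**Cores.** Identify a core, bi-Lipschitzly after scaling, with the disk $\{re^{i\theta}:0\le\theta\le\pi,\ 0\le r\le\sin\theta\}$, so that $\theta=\pi p$ on the boundary. Up to translation, put
$$g=\min(1,\lambda^3r)\,\lambda^3\,(\theta/\pi,\ \sin\theta-r).$$
This is $O(L)$-Lipschitz in source units. The points with $r<\lambda^{-3}$ are exceptional, and they form a set of diameter $O(\lambda^{-4})$. Elsewhere, knowing $g$ to within $O(1)$ determines the source point to within $O(\lambda^{-4})$. The nonexceptional boundary is laid out on a port of length $\lambda^3$, with the core above it.

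**Tubes.** Let $A$ be a large constant, and put the root square at the origin. For $k<m$, put the squares of the junctions inside level-$k$ blocks at height $A4^kw$. Space them $Aw$ apart, starting at abscissa 0, in an order consistent with their parents and ports. On the corresponding tubes, interpolate linearly in $t$ between the boundary values already defined. A position is exceptional on a tube if it is exceptional at either end.

A tube of level $m$ has three legs.

1. In time $\asymp\lambda^4$, translate its initial values to height $A\lambda^4$. The ports arrive in order, in groups of $\lambda$, with spacing $Aw$ within groups and gaps $A\lambda^3$ between groups.
2. In time $\asymp\lambda^4$, raise the $i$th port from the left in each group by $iA\lambda^3$.
3. Place the core a further $A\lambda^3/4$ up and $A\lambda^3/4$ to the left. In time $\lambda^3$, interpolate linearly to its boundary values.

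The core's exceptional positions count as exceptional only on the third leg. The staggering ensures that each third leg passes above the tubes and cores to its left in the group. The resulting $g$ is $O(L)$-Lipschitz, and its image has diameter $O(\lambda^4)$.

**Distortion.** Along a tube, horizontal displacement is at most a constant times vertical displacement, with a constant independent of $A$. For large $A$, two pieces therefore share a codeword only if they touch, or are tubes touching the same junction. So if $x$ lies in a frame or core of level $k$, every point with its codeword is within $O(2^{-k})$ of $x$.

Suppose now that both points are nonexceptional, and discard the null set passing through cell corners. Within a junction, the parity of the codeword tells us whether to read the abscissa or the ordinate. Near a turn, either works. That coordinate locates the point to within $O(2^{-k}/w)$, a bound that also covers the depth of the frame.

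On tubes, nonexceptional points lie within $O(1)$ of separated ribbons of width at least $w$, each parametrized horizontally by $p$. These parametrizations agree with those of the junctions and cores at the ports. Hence the two points are within $O(2^{-k}/w)$ if $x$ is in a frame, and within $O(\lambda^{-4})$ if $x$ is in a core.

Let $f$ return a point with the received codeword, nonexceptional whenever possible. The level-$k$ frames have total area $O(8^kw/L)$. Their exceptional area, apart from third legs, is $O(16^kw^2/L^2)$. The cores and third legs have exceptional area $O(\lambda^2\lambda^{-8})$. Therefore
$$D\lesssim\sum_{k=0}^m\Big(\frac{2^k}{wL}+\frac{4^kw^2}{L^2}\Big)+\lambda^{-8}+\lambda^{-6}\lambda^{-2}\lesssim\lambda^{-8}.$$
The rate is at most $8\log\lambda+O(1)$, which is at most $E(D)+O(1)$ by (1). ∎

## VI. Higher Dimensions

**Theorem 7.** *Let $M$ be orientable, $d\ge3$ and $\varepsilon>0$. For all large $L$ there is an $L$-Lipschitz code with*
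$$D\le L^{-2+2(2/3)^{d-2}+\varepsilon}$$
*and rate at most $(1+\varepsilon)E(D)$. The distortion bound also holds under dithering.*

We again use a tree of blocks. Each tube now carries a code of one lower dimension, built in the same way.

### A. Margins

Fix a large integer $b$, on which constants may depend. Put
$$\theta=\frac1{2b}=b^{-\beta},\qquad h=1/L,\qquad\eta_2=h,\qquad\eta_j=\eta_{j-1}^{2/3}.$$
Thus $\beta\downarrow1$ as $b\to\infty$. All maps below are $O(1)$-Lipschitz and have domains of bounded diameter. The *margin* of a map $u$ at $x$ is
$$\kappa_u(x)=\inf_{x'\ne x}\frac{|u(x)-u(x')|+h}{|x-x'|^\beta}\gtrsim h .$$
We say that $u$ has *cost* $Q$ if $\operatorname{vol}\{\kappa_u<\tau\}\lesssim\Lambda Q\tau^2$ for all $\tau>0$.

**Lemma 8.** *Let $V$ be a subset of the domain of $u$, and let $0<\eta\le1$. Suppose every $x'$ with $\delta=\operatorname{dist}(u(x'),u(V))\le\eta$ lies within $O(\delta)$ of $V$. Then $\kappa_u\gtrsim\min(\eta,\kappa_{u|V})$ on $V$.*

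*Proof.* Let $x\in V$ and $\delta=|u(x)-u(x')|$. The case $\delta>\eta$ is immediate. Otherwise choose $x''\in V$ within $O(\delta)$ of $x'$. Then $|u(x)-u(x'')|\lesssim\delta$, so $|x-x'|^\beta\lesssim(\delta+h)/\kappa_{u|V}(x)+\delta$. ∎

In particular, if $u$ has cost $Q\ge1$, its product with the identity on an interval of length $S\le1$ has cost $SQ$.

### B. The Construction

Write $I=[0,1]$ and $B^j=[-1,1]^j$. A *$j$-complex* is a closed, connected, oriented $j$-manifold of one of two kinds:

* a subcomplex of a standard cube, such as $\partial I^{j+1}$;
* the double $Y_j$, in which a *big* cube $I^j$ is glued along its boundary to a copy cut into $b^j$ small cubes.

Each cube is identified with $I^j$ by keeping the order and direction of the coordinates. It has coordinates $(p,s)$, where $p\in\partial I^j$ is the radial projection and $s$ is the depth. Triangulating $M$ and taking the standard cubical subdivision makes it bi-Lipschitz to a complex of the first kind.

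We use the piecewise-linear (PL) disk theorem [6]: two finite families of disjoint PL embeddings of $k$-balls in $S^k$, $k\ge2$, with matching orientations, differ by a PL homeomorphism of $S^k$. Such a homeomorphism extends over the ball by coning. All PL identifications below are independent of $h$, and hence uniformly bi-Lipschitz.

**Lemma 9.** *For $3\le j\le d$ there is a map $c_{j-1}:\partial I^j\to\eta_{j-1}B^{j-1}$ of cost $\eta_{j-1}^{-2}$. For each $j$-complex $K$ there is also a map $J_K$, from the points of depth at most $1/4$ to $\mathbb R^j$, with these properties.*

*(i) Points of depth at most $\eta_{j-1}$ map into $\eta_{j-1}B^j$. At depths $s\ge\eta_{j-1}$ in a cube $A$,*
$$J_K(p,s)=s\,e_A\big(c_{j-1}(p)/s\big).\tag{6}$$
*The ports $e_A:B^{j-1}\to\partial B^j$ are disjoint affine embeddings, independent of $h$. Each has the orientation sign of $A$ in $K$.*

*(ii) For $\eta_{j-1}\le S\le1/4$, the restriction to depths at most $S$ has cost $S\eta_{j-1}^{-2}$.*

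*Proof.* For $j=3$, take $c_2=0$ and $J_K(p,s)=s\,e_A(0)$. The cost bounds hold because margins are $\gtrsim h$.

Assume the lemma for $j$. Write $c=c_{j-1}$, $\eta=\eta_j$ and $\zeta=\eta_{j-1}$, so that $\zeta^2=\eta^3$. The right side of (6) is an injective linear function of $(s,c(p))$, and its sup norm is $s$.

**Step 1: A code for the solid cube.** We construct $P:I^j\to\eta B^j$ of cost $\eta^{-2}$, with boundary values $(c(p),-\eta)$.

Place $b^j$ disjoint copies of $\theta B^j$ in the interior of $B^j$. Join their bottom faces to the bottom face of $B^j$ by a thickened tree, which otherwise avoids the copies and $\partial B^j$. By the disk theorem, we can identify this thickened tree with the target ball of $J_{Y_j}$ so that the ports become these faces. The big port becomes the bottom of $B^j$. We reflect small copies as needed to match orientations.

In the source, remove a collar of depth $\eta$ from $I^j$, cut the rest into $b^j$ cubes, and remove a collar of relative depth $\eta$ from each. The removed *shell* is a copy of the points of $Y_j$ of depth at most $\eta$. Map it by $J_{Y_j}$ into the thickened tree, scaled by $\eta$.

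Repeat in each remaining cube, with the corresponding small copy as target. Stop at the first level $k$ with $\theta^k\le h$, and fill the last cubes by coning. There are $O(\log L)$ levels, and the cubes of level $k$ have side $\asymp b^{-k}$.

Let $x$ lie in a shell of level $k$, or in a last cube of that level. Let $i$ be the level of the smallest cube containing both $x$ and $x'$.

* If $i\le k-2$, their latent distance is $\gtrsim\theta^i\eta$. The ratio defining the margin is then $\gtrsim\eta$.
* If $i$ is one of the last three levels, the ratio is $\gtrsim1$ because of the term $h$.
* Otherwise, rescale the common cube to unit size. This increases the ratio by at most a constant factor, since $\theta=b^{-\beta}$. By (6), latent distance to a port controls source distance to the corresponding interface. Lemma 8 therefore applies to the shell, at a scale $\asymp\eta$.

By (ii), each level contributes cost $\eta\zeta^{-2}=\eta^{-2}$. The required bound is trivial for $\tau\gtrsim\eta$, so $P$ has cost $\eta^{-2}$.

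**Step 2: A code for a closed complex.** On a complex $K$ of the first kind, use $J_K$ up to depth $\eta$ and $P$ on the remaining cubes. The target is $\eta B^j$ with another such box glued by its bottom face to each port. This is a PL ball. Embed it in $\eta B^j$, preserving the orientation of the central ball. By Lemma 8, the resulting map has cost $\eta^{-2}$. Taking $K=\partial I^{j+1}$ defines $c_j$.

The values of $c_j$ lie in $\eta T$, where $T\subset B^j$ is the PL ball formed by the central ball, the first thickened trees, and the first generation of small copies.

**Step 3: The next junction.** Let $K$ be a $(j+1)$-complex, and write $t$ for depth in its cubes. A *wall* is a facet of any cube other than the big one.

Associate a *node* $\partial A$ with each cube $A$. If $K=Y_{j+1}$, also associate a node $Y_j$ with each facet of the big cube. Its small cubes are the walls in that facet, oriented as in the boundary of the big cube. The $j$-cubes of the nodes now come in oppositely oriented pairs: each wall occurs twice, and so does each facet of the big cube.

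Take one target ball $B^j$ for each node. Join the two ports of each wall by a handle $B^{j-1}\times[-1,1]$, and glue the two ports of each big facet directly. By (i), the result $H$ is an oriented thickened graph. Since $j\ge3$, it has an orientation-preserving PL embedding in $\partial B^{j+1}$, which we fix.

We need matching coordinates in the source. At depth $t\le\eta$ in the big cube, remove two successive collars of relative depth $t$ from each facet. Cut the rest into $b^j$ cubes, identified with the walls. The first collar belongs to the node $\partial A$ and the second to the node $Y_j$. At $t=0$ nothing is removed, and at $t=\eta$ this is the decomposition used for $c_j$.

The points of $K$ of depth at most $\eta$ thus consist of these collars and of a product $W\times[-\eta,\eta]$ for each wall $W$. Put $r=t$ on the collars. On the products put $r=\max(s,|t|)$, where $s$ is depth within $W$.

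For $r\le\eta$, the level set $\Sigma_r$ consists of the parts of the nodes of depth at most $r$, together with a cylinder $\partial W\times[-r,r]$ for each wall. We define $J_K$ in three regions.

* For $2\zeta\le r\le\eta$, map $\Sigma_r$ into $rH\subset r\,\partial B^{j+1}$. Use the known maps $J$ on the nodes and $(c(p),t)$ on the cylinders.
* For $r<2\zeta$, extend homogeneously: scaling the depth coordinates scales the value by the same factor.
* For $s\ge\eta$, map by $(P,t)$ into a box $\eta(B^j\times[-1,1])$. This box is glued along (bottom face)$\times[-1,1]$ to the wall's handle.

The total target, divided by $\eta$, is a PL ball. Its boundary contains disjoint copies of $T$, one for each cube $A$, lying in the node balls and the end faces of the boxes. At depth $\eta$ in $A$, our map is $c_j$ into the corresponding copy. That copy has the orientation sign of $A$. By the disk theorem, we can identify the target with $B^{j+1}$ so that these copies are the restrictions to $T$ of disjoint affine ports. Continue to greater depths by (6), with $c_j$ in place of $c_{j-1}$. This proves (i).

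For (ii), apply Lemma 8 at a scale $\asymp\eta$ to each $\Sigma_r$, to each region mapped by $(P,t)$, and to each region of depth at least $\eta$. Within $\Sigma_r$, for $r\geq2\zeta$, apply it again to the node parts and cylinders, at a scale $\asymp r$. Its hypothesis holds because each interface is reached by changing $r$, $s$ or $t$, and near that interface the relevant coordinate is a Lipschitz function of the latent point.

It follows that $\Sigma_r$, which has volume $O(r)$, has cost $r\zeta^{-2}$ for $r\ge2\zeta$. For smaller $r$, volumes scale by $O(r/\zeta)$ and margins shrink by at most a factor $O(\zeta/r)$, so the cost is $1/r$. Since margins are $\gtrsim h$, these smaller level sets contribute
$$\Lambda\int_0^{2\zeta}\min(r,\tau^2/r)\,dr\lesssim\Lambda\tau^2$$
to the volume of $\{\kappa<\tau\}$. The total cost up to depth $S\ge\eta$ is therefore
$$1+\int_{2\zeta}^{\eta}r\zeta^{-2}\,dr+\eta\cdot\eta^{-2}+S\eta^{-2}\lesssim S\eta^{-2}.\qquad∎$$

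*Proof of Theorem 7.* Steps 1 and 2, with $j=d$ and $K=M$, give $u:M\to\eta_dB^d$ of cost $\eta_d^{-2}$. Put $g=u/h$. Let the decoder return any source point consistent with what it receives, whether rounded or dithered. Its error $e$ satisfies $e^\beta\lesssim h/\kappa_u(X)$.

The cost bound and $\kappa_u\gtrsim h$ give $\mathbb E\,\kappa_u(X)^{-2}\lesssim\Lambda\eta_d^{-2}$. By Jensen's inequality,
$$D\lesssim\Lambda(h/\eta_d)^{2/\beta},\qquad\eta_d=h^{(2/3)^{d-2}}.$$
The rate is at most $d\log(\eta_d/h)+O(1)$. Taking $b$ large and using (1) completes the proof. ∎

## VII. Discussion

The difficulty that [2] identified on the circle occurs on every smooth closed manifold when there are as many latents as dimensions. The circle, however, overstates its severity. The loss in the exponent is $4/3$ for curves and $6/7$ for surfaces, and it is of order $(2/3)^d$ for orientable $d$-manifolds. The surface result includes the Klein bottle, which [2] singles out as a model of image patches [7].

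We have not determined the exact exponent for $d\ge3$. The code of Theorem 6 relies on exact rounding, and we make no claim for it under dithering. The converse applies to all networks, but the constructions say nothing about network size or trainability.

The closest work on compression is empirical. Özyılkan et al. [8] survey failures caused by discontinuous target maps, and Zafari et al. [9] report high-rate saturation for structured sources. For unquantized autoencoders, Batson et al. [10] pointed out the topological obstruction. Kvalheim and Sontag [11] proved that the worst-case error stays bounded below while the mean squared error can be made arbitrarily small. They also noted that a Lipschitz bound on the whole autoencoder limits how small the bad set can be. None of these works gives the exponents obtained here.

The skeleton-by-skeleton filling in Section IV is modeled on Gromov's filling arguments [12]. Lemma 4 is a finite-dimensional lattice version of the content inequality of Liokumovich, Lishak, Nabutovsky and Rotman [4], who credit related results to Young and Guth. The junctions of Section V borrow the horizontal and vertical routing of VLSI layout [13], with lattice parity taking the place of a second wiring layer.
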